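\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\newcommand{\bS}{{\bf S}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bE}{{\bf E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newenvironment{pf}{\noindent{\it Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Permutation Complexity on Countable Alphabets:\\ Sharp Conditions on the Marginal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite alphabet, replacing a word of length $L$ by the permutation that sorts it loses $O(\log L)$ bits. It preserves the entropy rate of every stationary process and the excess entropy of every stationary ergodic Markov process. We study how far these facts extend to stationary processes on the natural numbers with a given marginal distribution $\bp$.
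First, the permutation entropy rate equals the Kolmogorov--Sinai entropy rate for all such processes if and only if $\bp$ has finite entropy. It does so for all such Markov processes if and only if the letters of probability below $\epsilon$ have total mass $o(1/\log\log(1/\epsilon))$.
Second, for every $\bp$ of finite entropy and infinite support, we bound the loss from above and construct an ergodic Markov process that meets the bound within a factor $e+o(1)$ along a sequence of lengths. For this process both the logarithmic bound and the excess entropy equality fail.
Third, we compute the permutation excess entropy of i.i.d.\ processes of finite entropy with $p_{k+1}/p_k\to q$. It is zero for Poisson distributions, takes every negative value on geometric distributions, and is $-\infty$ for power laws.
\end{abstract}

\section{Introduction}
The permutation approach to time series, initiated by Bandt and Pompe \cite{BP}, rests on theorems saying that little is lost when values are replaced by their relative order. Bandt, Keller and Pompe \cite{BKP} recovered the Kolmogorov--Sinai entropy of piecewise monotone interval maps in this way. For stationary processes on a finite ordered alphabet, Amig\'o, Kennel and Kocarev \cite{AKK} identified the permutation entropy rate $h^*$ with the entropy rate $h$. Haruna and Nakajima \cite{HN} explained this by a duality between words and permutations, which bounds the loss of information at length $L$ by $O(\log L)$. They also introduced the permutation excess entropy $\bE^*$ and proved that it equals the excess entropy $\bE$ for finite-state ergodic Markov processes. They later extended this to hidden Markov models with ergodic internal processes \cite{HN2}.

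The finiteness assumptions have been examined for interval maps. Gutjahr and Keller \cite{GK} allowed countably many monotone pieces, provided that the partition into pieces has finite entropy. Maga and Szepessy \cite{MS} recently showed that some hypothesis is needed. Among other results, they constructed a non-ergodic map with countably many monotone pieces, zero Kolmogorov--Sinai entropy and infinite permutation entropy. For the related notion of pattern, which records only the equalities between letters, Gemelos and Weissman \cite{GW} proved that the entropy rate is preserved for ergodic processes of finite entropy on countable alphabets.

The duality of \cite{HN} is set up for the alphabet $\N=\{1,2,\dots\}$, but is applied there only to finite alphabets. We ask for which marginal distributions $\bp=(p_k)_{k\in\N}$ its consequences remain true. Let $h$ be understood in the Kolmogorov--Sinai sense. We obtain the following necessary and sufficient conditions.
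\begin{itemize}
\item[(A)] $h^*=h$ holds for every stationary process with marginal $\bp$ if and only if $H(\bp)<\infty$ (Theorem \ref{thm:general}).
\item[(B)] $h^*=h$ holds for every stationary Markov process with marginal $\bp$ if and only if
\[
\sum_{k:\,p_k<\epsilon}p_k=o\left(\frac{1}{\log\log(1/\epsilon)}\right)\qquad(\epsilon\to0)
\]
(Corollary \ref{cor:markov}).
\item[(C)] Let $H(\bp)<\infty$. Then $\bE^*$ exists and equals $\bE$ for every stationary ergodic Markov process with marginal $\bp$ if and only if $\bp$ has finite support. The same condition characterizes when the loss is $O(\log L)$ for all these processes (Corollary \ref{cor:finite}).
\end{itemize}
Sufficiency in (A) is easy and parallels \cite{GK,GW}, and sufficiency in (C) is due to \cite{HN}. The other implications appear to be new. They go beyond the existence of a discrepancy, known for interval maps from \cite{MS}, because each necessity statement supplies an ergodic counter-example for \emph{every} marginal that violates the condition. We also obtain mixing Markov processes for which $h$ and $h^*$ are both finite and differ by any prescribed positive number.

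The failure in (C) already occurs for familiar sources. Let the process be i.i.d., so that $\bE=0$, and suppose that $p_k>0$ and $p_{k+1}/p_k\to q<1$. We prove that
\begin{equation}
\bE^*=\sum_{j=1}^{\infty}\left(\log(1-q^j)+\frac{q^j}{1-q^j}\log q^j\right).
\label{eq:intro}
\end{equation}
Thus $\bE^*=\bE$ for Poisson distributions, while $\bE^*$ is finite and negative for geometric and negative binomial distributions. The same formula gives $\bE^*-\bE$ for a class of processes with memory (Theorem \ref{thm:formula}).

The proofs run along the following lines. By the duality, a word over $\N$ is the same thing as a permutation together with an integer partition. The loss is the conditional entropy of that partition, and (\ref{eq:intro}) comes from its limit law. For (C), we let a Markov chain sweep upwards through a block of rare letters about once in $L$ steps. The permutation shows the length of the sweep but not the letters in it, and the resulting loss is within a factor $e+o(1)$ of a general upper bound (Theorem \ref{thm:loss}). For (A) and (B), the difficulty is the opposite one: the permutation can carry more than $hL$ bits. In the Markov case the surplus comes from the initial state. We bound it by $\sum_k p_k\min\{\log(1/p_k),\log L!\}+1$, and we attain this bound up to $o(L)$ by arranging letters of nearly equal probability in random cycles (Theorem \ref{thm:markov}).

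Section 2 describes the duality on $\N$ and bounds the loss. Section 3 proves (A) and (B). Section 4 proves (\ref{eq:intro}) and ends with the counter-examples that give (C).

\section{Duality on a Countable Alphabet}
This section collects the combinatorial facts that we need. Logarithms have base $2$, and $0\log0=0$.

\subsection{Words, Permutations and Partitions}
Let $\mathcal{S}_L$ be the set of permutations of $\{1,\dots,L\}$. The {\it type} $\phi(s)$ of a word $s=s_1^L\in\N^L$ is the unique $\pi\in\mathcal{S}_L$ such that $s_{\pi(1)}\le\dots\le s_{\pi(L)}$, with $\pi(j)<\pi(j+1)$ whenever $s_{\pi(j)}=s_{\pi(j+1)}$. It depends only on which of the inequalities $s_i\le s_j$, $i<j$, hold.

An index $j$ with $\pi(j)>\pi(j+1)$ is a {\it descent} of $\pi$. The {\it minimal realization} $\mu(\pi)=m_1^L$ of \cite{HN} is given by
\[
m_{\pi(j)}=1+\#\{\text{descents of $\pi$ smaller than } j\}.
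\]
A {\it partition} is a sequence of integers $c_1\ge c_2\ge\dots\ge0$ with $|c|:=\sum_j c_j<\infty$. Let $\mathcal{P}_L$ be the set of partitions with $c_{L+1}=0$. For $c\in\mathcal{P}_L$, let $\mu(\pi)\oplus c$ be the word whose letter at position $\pi(j)$ is $m_{\pi(j)}+c_{L+1-j}$. So $c_1$ is added to the largest letter, $c_2$ to the next one, and so on.

The next lemma restates Lemma 5 and Corollary 8 of \cite{HN}. In combinatorics it goes back to MacMahon and belongs to the theory of $P$-partitions \cite{Stanley}.

\begin{Lem}\label{lem:duality}
For each $\pi\in\mathcal{S}_L$, the map $c\mapsto\mu(\pi)\oplus c$ is a bijection from $\mathcal{P}_L$ onto $\phi^{-1}(\pi)\subset\N^L$.
\end{Lem}
\begin{pf}
The difference $m_{\pi(j+1)}-m_{\pi(j)}$ is $1$ at a descent and $0$ elsewhere. Hence a sequence of integers $s$ lies in $\phi^{-1}(\pi)$ exactly when $s_{\pi(1)}\ge1=m_{\pi(1)}$ and $s_{\pi(j+1)}-s_{\pi(j)}\ge m_{\pi(j+1)}-m_{\pi(j)}$ for all $j<L$. This says that $s_{\pi(j)}-m_{\pi(j)}$ is non-negative and non-decreasing in $j$.
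\end{pf}

Call $k\in\N$ {\it linked} in $s$ if some occurrence of $k+1$ precedes some occurrence of $k$, and {\it unlinked} otherwise. This is the condition in Theorem 9 (iii) of \cite{HN}. We use it to control the size of the partition.

\begin{Lem}\label{lem:linked}
If $s=\mu(\pi)\oplus c$, then $|c|\le\sum_{t=1}^L\#\{k<s_t : k \text{ is unlinked in } s\}$.
\end{Lem}
\begin{pf}
Suppose that $k$ is linked. In the list $\pi(1),\dots,\pi(L)$, the position of the rightmost $k$ is directly followed by the position of the leftmost $k+1$, and this is a descent. If $k<s_t$, this descent is counted in $m_t$. Therefore $m_t\ge1+\#\{k<s_t: k\text{ is linked}\}$, so $s_t-m_t$ is at most the number of unlinked $k<s_t$. Now sum over $t$.
\end{pf}

\subsection{The Loss under Coarse-Graining}
Let $\bS=\{S_1,S_2,\dots\}$ be a stationary process with values in $\N$. Its {\it marginal} $\bp$ is given by $p_k=\Pr\{S_1=k\}$, and $\bp(B)=\sum_{k\in B}p_k$. We write $p(s)$ for the probability of a word $s$ and put $p(\pi)=\sum_{s\in\phi^{-1}(\pi)}p(s)$. By Lemma \ref{lem:duality}, $S_1^L=\mu(\Pi)\oplus\Gamma$, where $\Pi=\phi(S_1^L)$ and $\Gamma$ is a random partition. Put $H^*(S_1^L)=H(\Pi)$. If $H(\bp)<\infty$, we define the {\it loss}
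\begin{equation}
D_L=H(S_1^L)-H^*(S_1^L)=H(\Gamma|\Pi)=\sum_{s\in\N^L}p(s)\log\frac{p(\phi(s))}{p(s)}.
\label{eq:loss}
\end{equation}
All terms of the last sum are non-negative.

The geometric distribution on $\{0,1,\dots\}$ with mean $x$ has variance $x(1+x)$ and entropy
\[
\psi(x)=\log(1+x)+x\log(1+1/x),\qquad\psi(0)=0.
\]
No distribution on $\{0,1,\dots\}$ with mean $x$ has larger entropy \cite{CT}. The function $\psi$ is increasing and concave. We put
\[
\Psi_\bp(L)=\sum_{k}\psi(Lp_k).
\]
If the support of $\bp$ has $n$ elements, then $\Psi_\bp(L)=n\log L+O(1)$, which matches the factor $n\log(L+n)$ in Lemma 10 of \cite{HN}. For a word or a process, ``$\wedge\,n$'' means that each letter $k$ is replaced by $\min\{k,n\}$.

\begin{Lem}\label{lem:counts}
\begin{itemize}
\item[(i)] Every random word $V$ in $\N^L$ satisfies $H(V\wedge n)\le H(\phi(V))+n\log(L+1)$.
\item[(ii)] If $H(\bp)<\infty$, then $D_L\le\Psi_\bp(L)<\infty$ and $\Psi_\bp(L)=o(L)$.
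\end{itemize}
\end{Lem}
\begin{pf}
(i) The type of $V$ and the numbers of occurrences of $1,\dots,n-1$ determine $V\wedge n$.

(ii) The type and the numbers $N_k$ of occurrences of all letters determine $S_1^L$. Since $\Ex N_k=Lp_k$, we get $D_L\le\sum_kH(N_k)\le\Psi_\bp(L)$. By concavity, $\psi(Lp_k)/L\le\psi(p_k)\le p_k\log(e^2/p_k)$, which is summable. Each $\psi(Lp_k)/L$ tends to $0$, so dominated convergence applies.
\end{pf}

\section{Permutation Entropy Rate}
If $H(\bp)=\infty$, all block entropies are infinite, even for a deterministic process. We therefore define the {\it entropy rate} as the Kolmogorov--Sinai entropy of the shift, which is the increasing limit
\[
h(\bS)=\lim_{n\to\infty}\lim_{L\to\infty}\frac1LH(S_1^L\wedge n).
\]
When $H(\bp)<\infty$, this is the usual $\lim_LH(S_1^L)/L$, because
\[
0\le H(S_1^L)-H(S_1^L\wedge n)\le L\,H(S_1|S_1\wedge n).
\]
The {\it permutation entropy rate} is $h^*(\bS)=\lim_LH^*(S_1^L)/L$, if the limit exists in $[0,\infty]$. An equality involving $h^*$ or $\bE^*$ always includes the assertion that the limit exists.

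\subsection{General Stationary Processes}
The first lemma is immediate from Lemma \ref{lem:counts}. For its first assertion in the setting of dynamical systems, see Keller and Sinn \cite{KS}.

\begin{Lem}\label{lem:easy}
Every stationary process on $\N$ satisfies $\liminf_LH^*(S_1^L)/L\ge h(\bS)$. If $H(\bp)<\infty$, then $h^*(\bS)=h(\bS)$.
\end{Lem}

For the converse, let $\Theta$ be an invertible ergodic measure-preserving transformation of a non-atomic standard probability space $\Omega$. Rokhlin's lemma \cite{Petersen} says that for all $M\ge1$ and $\epsilon>0$ there is a set $F$ such that $F,\Theta F,\dots,\Theta^{M-1}F$ are disjoint and their union has measure at least $1-\epsilon$. These sets are the {\it levels} of a {\it tower} with base $F$ and height $M$. We use the standard device of writing independent letters along a tower.

\begin{Pro}\label{pro:tower}
Let $\Theta$ be as above and $H(\bp)=\infty$. There is a measurable $f:\Omega\to\N$ with distribution $\bp$ such that $S_t=f\circ\Theta^{t-1}$ satisfies $h^*(\bS)=\infty$.
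\end{Pro}
\begin{pf}
Cut $\N$ into consecutive finite intervals $B_1,B_2,\dots$ with $\sum_{k\in B_i}p_k\log(1/p_k)\ge i+1$. Put $b_i=\bp(B_i)$ and $n_i=\max B_i$, and let $\bp^{(i)}$ be $\bp$ conditioned on $B_i$. Then $b_iH(\bp^{(i)})\ge i$. Choose $L_1<L_2<\cdots$ such that $n_i\log(L+1)\le L$ for all $L\ge L_i$. Split $\Omega$ into sets $\Omega_i$ of measure $b_i$.

We define $f$ on each $\Omega_i$ separately. Take a tower of height $M_i\ge4L_{i+1}/b_i$ and measure at least $1-b_i/4$. Split its base into cells according to the set $J=\{0\le t<M_i:\Theta^t\omega\in\Omega_i\}$. Split each cell into pieces indexed by $(k_t)_{t\in J}\in B_i^J$, with relative measures $\prod_{t\in J}p^{(i)}_{k_t}$. For $\omega$ in such a piece and $t\in J$, put $f(\Theta^t\omega)=k_t$. On the rest of $\Omega_i$, let $f$ have conditional distribution $\bp^{(i)}$. Then $f$ has distribution $\bp^{(i)}$ on $\Omega_i$, and hence distribution $\bp$ on $\Omega$.

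Let $L_i\le L\le L_{i+1}$. If $\omega$ is in one of the lowest $M_i-L$ levels of the $i$-th tower, let $Y(\omega)$ record this level and the cell of the base below $\omega$. Otherwise put $Y(\omega)=*$. We have $\Pr\{Y=*\}\le b_i/4+L/M_i\le b_i/2$. Any value of $Y$ other than $*$ determines the times $t\le L$ with $S_t\in B_i$, and the letters at these times are conditionally independent with law $\bp^{(i)}$. Therefore
\[
H(S_1^L\wedge n_i)\ge H(S_1^L\wedge n_i\,|\,Y)\ge H(\bp^{(i)})\sum_{t=1}^L\Pr\{Y\ne*,\ S_t\in B_i\}\ge\frac{iL}{2}.
\]
Lemma \ref{lem:counts} (i) now gives $H^*(S_1^L)/L\ge i/2-1$.
\end{pf}

If $\Theta$ is an irrational rotation, then $\bS$ is ergodic and $h(\bS)=0$. Together with Lemma \ref{lem:easy}, this proves the following.

\begin{Thm}\label{thm:general}
The equality $h^*(\bS)=h(\bS)$ holds for every stationary process with marginal $\bp$ if and only if $H(\bp)<\infty$. If $H(\bp)=\infty$, some ergodic process with marginal $\bp$ has $h(\bS)=0$ and $h^*(\bS)=\infty$.
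\end{Thm}

\subsection{Markov Processes}
All Markov processes below are stationary and of first order. Such a process is ergodic if and only if its transition matrix is irreducible on the support of $\bp$. Put
\[
\Lambda_\bp(L)=\sum_kp_k\min\{\log(1/p_k),\log L!\}.
\]

\begin{Lem}\label{lem:upper}
A Markov process with marginal $\bp$ satisfies $h(\bS)=H(S_2|S_1)$ and
\[
H^*(S_1^L)\le h(\bS)L+\Lambda_\bp(L)+1.
\]
\end{Lem}
\begin{pf}
Let $B\subset\N$ be finite, and let $V$ be a function of $S_1^L$ with at most $M$ values. Put $Y=S_1$ if $S_1\in B$, and $Y=0$ otherwise. From $H(V)\le H(Y)+H(V|Y)$ and the Markov property,
\begin{equation}
H(V)\le\sum_{k\in B}p_k\log\frac1{p_k}+1+L\,H(S_2|S_1)+(1-\bp(B))\log M.
\label{eq:V}
\end{equation}
Take $V=S_1^L\wedge n$ and $M=n^L$. Divide by $L$, let $L\to\infty$, and then let $B$ increase to $\N$. This gives $h(\bS)\le H(S_2|S_1)$. Conversely,
\[
H(S_L\wedge n\,|\,S_1^{L-1}\wedge n)\ge H(S_L\wedge n\,|\,S_1^{L-1})=H(S_2\wedge n\,|\,S_1),
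\]
and the right-hand side increases to $H(S_2|S_1)$ with $n$. This proves the first claim. The second is (\ref{eq:V}) with $V=\Pi$, $M=L!$ and $B=\{k:p_k\ge1/L!\}$.
\end{pf}

To attain this bound we need cycles along which the types are almost as varied as possible, at all lengths simultaneously.

\begin{Lem}\label{lem:cycle}
Every finite non-empty $C\subset\N$ has a cyclic permutation $\sigma$ with the following property. If $k$ is uniform on $C$, then for every $L\ge1$ the type of the word $(k,\sigma k,\dots,\sigma^{L-1}k)$ has entropy at least
\[
\min\{\log|C|,\log L!\}-\log(4L^3).
\]
\end{Lem}
\begin{pf}
Arrange the $N=|C|$ letters around a cycle in uniformly random order. Let $Q_L$ be the proportion of ordered pairs of starting points whose words of length $L$ have the same type. Each point has at most $2L-1$ points at cyclic distance less than $L$. For any other pair, the two words occupy $2L$ distinct places, so their types agree with probability $1/L!$. Hence
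\[
\Ex Q_L\le\frac{2L-1}{N}+\frac1{L!}\le\frac{2L}{\min\{N,L!\}}.
\]
By Markov's inequality, $Q_L>4L^3/\min\{N,L!\}$ has probability at most $1/(2L^2)$. Since $\sum_L1/(2L^2)<1$, some arrangement avoids all these events. For a fixed arrangement, $Q_L$ is the sum of the squared probabilities of the types. By Jensen's inequality, the entropy is at least $-\log Q_L$.
\end{pf}

Cycles realizing many orderings also underlie the interval maps of \cite{MS}, where they lie on separate invariant sets. Here the marginal is prescribed, and the cycles must be joined into one ergodic chain of finite entropy rate.

\begin{Thm}\label{thm:markov}
For every distribution $\bp$ on $\N$ there is a Markov process $\bS$ with marginal $\bp$ such that all transitions within the support of $\bp$ have positive probability, $h(\bS)<\infty$, and
\[
H^*(S_1^L)=h(\bS)L+\Lambda_\bp(L)+o(L).
\]
\end{Thm}
\begin{pf}
For each $j\ge1$, cut $(2^{-j},2^{1-j}]$ into $j^4$ intervals of the form $(a,a+2^{-j}j^{-4}]$. The letters whose probabilities lie in one such interval form a {\it class} $C$ of {\it order} $j=j_C$, provided that there are any. Let $a_C$ be the left endpoint of the interval. For $k\in C$ put $r_k=p_k-a_C$. Then
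\begin{equation}
0<r_k\le2^{-j}j^{-4},\qquad a_C\ge(1-j^{-4})p_k.
\label{eq:class}
\end{equation}
Put $R=\sum_kr_k\le1$, and let $\sigma$ act on each class as in Lemma \ref{lem:cycle}. For $k\in C$ and $l$ in the support of $\bp$, define
\[
\Pr\{S_1=k,\ S_2=l\}=a_C\,{\bf 1}\{l=\sigma k\}+\frac{r_kr_l}{R}.
\]
Both marginals are $\bp$, so this defines a stationary Markov process with positive transitions.

In each step the process either follows $\sigma$ or, with overall probability $R$, draws a letter from $(r_l/R)_l$. Hence $h(\bS)=H(S_2|S_1)\le1+\sum_lr_l\log(1/r_l)$. The classes of order $j$ together contain fewer than $2^j$ letters, and $x\log(1/x)$ increases on $(0,1/e)$. By (\ref{eq:class}), order $j\ge2$ thus contributes at most $j^{-4}(j+4\log j)$ to the sum. So $h(\bS)<\infty$.

By Lemma \ref{lem:upper}, it remains to bound $H^*(S_1^L)$ from below. Let $\mathcal{C}_L$ be the set of classes of order at least $\sqrt L$. For $C\in\mathcal{C}_L$, let $\nu_C$ be the law of $(k,\sigma k,\dots,\sigma^{L-1}k)$ with $k$ uniform on $C$. By (\ref{eq:class}), we have $p_k\ge a_C\ge(1-j^{-4})\bp(C)/|C|$, and each step along $\sigma$ has conditional probability at least $1-j^{-4}$. Since $j^4\ge L^2$,
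\[
p(k,\sigma k,\dots,\sigma^{L-1}k)\ge(1-j^{-4})^L\,\frac{\bp(C)}{|C|}\ge\Bigl(1-\frac1L\Bigr)\frac{\bp(C)}{|C|}.
\]
Put $w_C=(1-1/L)\bp(C)$ and $w=\sum_{C\in\mathcal{C}_L}w_C$, so that $w\to0$ as $L\to\infty$. The law of $S_1^L$ is then $\sum_{C\in\mathcal{C}_L}w_C\nu_C+(1-w)\nu_0$ for some law $\nu_0$. Let $V_C$ and $V_0$ be words with laws $\nu_C$ and $\nu_0$. Concavity of entropy gives
\begin{equation}
H^*(S_1^L)\ge(1-w)H(\phi(V_0))+\sum_{C\in\mathcal{C}_L}w_CH(\phi(V_C)).
\label{eq:mix}
\end{equation}

For fixed $n$, Lemma \ref{lem:counts} (i) gives
\begin{align*}
H(S_1^L\wedge n)&\le1+wL\log n+(1-w)H(V_0\wedge n)\\
&\le(1-w)H(\phi(V_0))+o(L).
\end{align*}
As $n$ is arbitrary, the first term of (\ref{eq:mix}) is at least $h(\bS)L-o(L)$.

Put $T=\log L!$. By Lemma \ref{lem:cycle}, the second term of (\ref{eq:mix}) is at least
\begin{equation}
\sum_{C\in\mathcal{C}_L}\bp(C)\min\{\log|C|,T\}-\frac TL-\log(4L^3).
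\label{eq:second}
\end{equation}
We compare this with $\sum_C\bp(C)\min\{j_C,T\}$, which is at least $\Lambda_\bp(L)$. The classes outside $\mathcal{C}_L$ contribute at most $\sqrt L$ to the latter sum. The classes with $\bp(C)<2j_C^{-7}$ contribute at most $\sum_jj^4\cdot2j^{-7}\cdot j<4$. Any remaining class of order $j$ has $|C|\ge2^{j-1}\bp(C)\ge2^jj^{-7}$. For large $L$ it therefore satisfies
\[
\min\{\log|C|,T\}\ge\min\{j,T\}-7\log(2T).
\]
This is clear for $j\le2T$, and for $j>2T$ we have $j-7\log j\ge j/2>T$. Hence (\ref{eq:second}) is at least $\Lambda_\bp(L)-O(\sqrt L)$.
\end{pf}

\begin{Cor}\label{cor:markov}
Put $\tau(x)=\sum_{k:\,p_k<2^{-x}}p_k$. The following are equivalent:
\begin{itemize}
\item[(a)] $h^*(\bS)=h(\bS)$ for every Markov process with marginal $\bp$.
\item[(b)] $h^*(\bS)=h(\bS)$ for every ergodic Markov process with marginal $\bp$ and $h(\bS)<\infty$.
\item[(c)] $\tau(x)\log x\to0$ as $x\to\infty$.
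\end{itemize}
Moreover, for every $0<\kappa<\infty$ there is a Markov process on $\N$ with positive transition probabilities such that $h^*(\bS)=h(\bS)+\kappa<\infty$.
\end{Cor}
\begin{pf}
By Lemma \ref{lem:easy}, Lemma \ref{lem:upper} and Theorem \ref{thm:markov}, each of (a) and (b) is equivalent to $\Lambda_\bp(L)=o(L)$. With $T=\log L!$ we have
\[
\Lambda_\bp(L)=\int_0^T\tau(x)\,dx,\qquad L\sim\frac{T}{\log T}\sim\int_2^T\frac{dx}{\log x}.
\]
So $\tau(x)\log x\to\kappa\ge0$ implies $\Lambda_\bp(L)/L\to\kappa$. Conversely, $\Lambda_\bp(L)\ge T\tau(T)$. Thus $\Lambda_\bp(L)=o(L)$ gives $\tau(T)\log T\to0$ along $T=\log L!$. This implies (c), because $\tau$ is non-increasing and $\log\log(L+1)!\sim\log\log L!$.

For the last claim, choose $j_0\ge2$ with $\kappa<\log j_0$. For each $j\ge j_0$, let $2^j$ letters share the mass $\kappa/\log j-\kappa/\log(j+1)$ equally, and give the remaining mass to one more letter. The letters of the $j$-th group have probability $2^{-j+O(\log j)}$, so $\tau(x)\log x\to\kappa$. Now apply Theorem \ref{thm:markov}.
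\end{pf}

\section{Permutation Excess Entropy}
Throughout this section $H(\bp)<\infty$, so that $h^*(\bS)=h(\bS)<\infty$. The {\it excess entropy} \cite{CF} and the {\it permutation excess entropy} \cite{HN} are
\[
\bE(\bS)=\lim_{L\to\infty}\bigl(H(S_1^L)-h(\bS)L\bigr),\qquad
\bE^*(\bS)=\lim_{L\to\infty}\bigl(H^*(S_1^L)-h^*(\bS)L\bigr).
\]
We allow the value $-\infty$ for the second limit. If $\bE(\bS)<\infty$, then $\bE^*(\bS)$ exists exactly when $D_L$ has a limit in $[0,\infty]$, and
\begin{equation}
\bE^*(\bS)=\bE(\bS)-\lim_{L\to\infty}D_L.
\label{eq:EE}
\end{equation}
A Markov process has $\bE(\bS)=H(\bp)-h(\bS)<\infty$, and an i.i.d.\ process has $\bE(\bS)=0$.

\subsection{An Exact Formula}
For $0\le q<1$, put $Z(q)=\prod_{j\ge1}(1-q^j)^{-1}$ and $\rho_q(c)=q^{|c|}/Z(q)$, where $0^0=1$. Since $|c|=\sum_jj(c_j-c_{j+1})$, this is the law on partitions under which the differences $c_j-c_{j+1}$ are independent and geometric with means $q^j/(1-q^j)$; see \cite{Fristedt}. Its entropy is
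\[
\mathcal{E}(q)=\sum_{j=1}^\infty\psi\Bigl(\frac{q^j}{1-q^j}\Bigr)
=-\sum_{j=1}^{\infty}\left(\log(1-q^j)+\frac{q^j}{1-q^j}\log q^j\right).
\]
The function $\mathcal{E}$ increases continuously from $0$ to $\infty$ on $[0,1)$. We put $\mathcal{E}(1)=\infty$.

The geometric distribution can be solved at every length. The factorization in the next proof is the probabilistic form of MacMahon's generating function for the major index \cite{Stanley}.

\begin{Pro}\label{pro:geometric}
If $\bS$ is i.i.d.\ with $p_k=(1-q)q^{k-1}$ and $0<q<1$, then
\[
D_L=\sum_{j=1}^L\psi\Bigl(\frac{q^j}{1-q^j}\Bigr)\qquad\text{and}\qquad\bE^*(\bS)=-\mathcal{E}(q).
\]
\end{Pro}
\begin{pf}
We have $p(\mu(\pi)\oplus c)=p(\mu(\pi))\,q^{|c|}$. By Lemma \ref{lem:duality}, $\Gamma$ is independent of $\Pi$, and its law on $\mathcal{P}_L$ is proportional to $q^{|c|}$. So $\Gamma_j-\Gamma_{j+1}$, $1\le j\le L$, are independent and geometric with means $q^j/(1-q^j)$. Apply (\ref{eq:loss}) and (\ref{eq:EE}).
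\end{pf}

Every negative number is thus the permutation excess entropy of an i.i.d.\ process. For example, $p_k=2^{-k}$ gives $\bE^*(\bS)\approx-4.54$. We now show that the limit of $D_L$ is insensitive to the frequent letters and to a certain amount of memory.

\begin{Def}\label{def:regular}
Let $0\le q\le1$. A stationary process with $p_k>0$ for all $k\in\N$ is {\rm $q$-regular} if the following hold, where $u$ and $v$ range over all words, including the empty one.
\begin{itemize}
\item[(R1)] There is $\gamma>0$ such that $p(ukv)\ge\gamma p_k\sum_lp(ulv)$ for all $k,u,v$.
\item[(R2)] $p(u\,(k+1)\,v)/p(ukv)\to q$ as $k\to\infty$, uniformly in $u$ and $v$.
\end{itemize}
\end{Def}

By (R1), all words have positive probability, and $S_t=k$ has conditional probability at least $\gamma p_k$ given any finite set of other letters. An i.i.d.\ process with all $p_k>0$ is $q$-regular exactly when $p_{k+1}/p_k\to q$. For such $\bp$, a Markov process with transition probabilities $g_{kl}p_l$ is also $q$-regular, provided that the $g_{kl}$ lie between two positive constants and
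\[
\sup_l\bigl(|g_{k+1,l}-g_{kl}|+|g_{l,k+1}-g_{lk}|\bigr)\to0\qquad(k\to\infty).
\]

\begin{Lem}\label{lem:mean}
If $\bS$ is $q$-regular with $q<1$, there is $K<\infty$ such that $\Ex|\Gamma|\le K$ for all $L\ge4$.
\end{Lem}
\begin{pf}
Since $p_{k+1}/p_k\to q<1$, there is $A\ge1$ such that $\sum_{l>k}p_l\le Ap_{k+1}$ and $p_{k+1}\le Ap_k$ for all $k$. Fix $t$ and condition on $S_t$. Split the other positions into an earlier and a later group, each of size at least $L/4$. If $k$ is unlinked, then $k+1$ is missing from the earlier group or $k$ is missing from the later one. By (R1), this has conditional probability at most $2\exp(-\gamma'Lp_{k+1})$, where $\gamma'=\gamma/(4A)$. Lemma \ref{lem:linked} gives
\[
\Ex|\Gamma|\le\sum_{t=1}^L\sum_k\Pr\{S_t>k,\ k\text{ is unlinked}\}\le2A\sum_kLp_{k+1}\exp(-\gamma'Lp_{k+1}).
\]
The ratios $p_{k+1}/p_k$ are eventually below a constant less than $1$. So the number of $k$ with $Lp_{k+1}\in[2^m,2^{m+1})$ is bounded uniformly in $L$ and $m\in\mathbb{Z}$. The claim follows from $\sum_{m\in\mathbb{Z}}2^{m+1}\exp(-\gamma'2^m)<\infty$.
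\end{pf}

\begin{Thm}\label{thm:formula}
Let $\bS$ be $q$-regular with $0\le q\le1$ and $H(\bp)<\infty$. Then $D_L\to\mathcal{E}(q)$. In particular, if $\bE(\bS)<\infty$, then
\[
\bE^*(\bS)=\bE(\bS)-\mathcal{E}(q).
\]
\end{Thm}
\begin{pf}
By (R1), the number of occurrences of any fixed letter in $S_1^L$ tends to infinity in probability. Hence so does the $r$-th largest letter $S_{\Pi(L+1-r)}$, for each fixed $r$.

Suppose first that $q=1$, and fix an integer $M\ge1$. Condition on $\Pi$, on $\Gamma_2,\dots,\Gamma_L$ and on $\lfloor(\Gamma_1-\Gamma_2)/M\rfloor$. This leaves $M$ possible words. They differ only at position $\Pi(L)$, where they take $M$ consecutive values larger than $S_{\Pi(L)}-M$. By (R2), their conditional law tends in probability to the uniform law. Thus $\liminf_LD_L\ge\log M$ for every $M$.

Now let $q<1$, and let $P_\pi$ be the law of $\Gamma$ given $\Pi=\pi$. The letters of $\mu(\Pi)$ differ from those of $S_1^L$ by at most $|\Gamma|$. By Lemma \ref{lem:mean}, the $r$-th largest letter of $\mu(\Pi)$ therefore also tends to infinity in probability. If $c$ is a fixed partition with $r$ non-zero parts, then $\mu(\Pi)\oplus c$ arises from $\mu(\Pi)$ by $|c|$ unit increments of the $r$ largest letters. So (R2) gives
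\begin{equation}
\frac{P_\Pi(c)}{P_\Pi(0)}=\frac{p(\mu(\Pi)\oplus c)}{p(\mu(\Pi))}\longrightarrow q^{|c|}\quad\text{in probability}.
\label{eq:ratio}
\end{equation}

Fix $M>2K$. Let $I$ be the indicator of $\{|\Gamma|>M\}$ and put $\epsilon=\Pr\{I=1\}\le K/M$. Then
\[
D_L=H(I|\Pi)+(1-\epsilon)H(\Gamma|\Pi,I=0)+\epsilon H(\Gamma|\Pi,I=1).
\]
The first term is at most the binary entropy of $K/M$.

For the second term, let $\rho_q^M$ be $\rho_q$ conditioned on the finite set $\{|c|\le M\}$. By (\ref{eq:ratio}), $P_\Pi$ conditioned on this set tends to $\rho_q^M$ in probability. Entropy is bounded and continuous on laws on a finite set, so the second term is $(1-\epsilon)H(\rho_q^M)+o(1)$.

For the third term, let $0<z<1$. Gibbs' inequality with respect to $\rho_z$ shows that a random partition of mean size $m$ has entropy at most $\log Z(z)+m\log(1/z)$. Hence the third term is at most $(K/M)\log Z(z)+K\log(1/z)$.

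Let $L\to\infty$, then $M\to\infty$, and then $z\to1$. The first and third terms vanish, and $H(\rho_q^M)\to H(\rho_q)=\mathcal{E}(q)$.
\end{pf}

For i.i.d.\ processes this proves (\ref{eq:intro}). After a shift of the alphabet by one, Poisson distributions have $q=0$ and negative binomial distributions have $0<q<1$. Power laws $p_k\propto k^{-\alpha}$ with $\alpha>1$ have $q=1$, and so $\bE^*(\bS)=-\infty$.

\begin{Cor}\label{cor:iid}
Let $\bS$ be i.i.d.\ with $H(\bp)<\infty$, and let $(p_k)$ be positive and eventually non-increasing. Then $\bE^*(\bS)=\bE(\bS)$ if and only if $p_{k+1}/p_k\to0$.
\end{Cor}
\begin{pf}
Sufficiency is Theorem \ref{thm:formula} with $q=0$. Conversely, suppose that $\eta p_k\le p_{k+1}\le p_k$ for some $\eta>0$ and infinitely many $k$. For such $k$, put $b=p_k+p_{k+1}$ and $L=\lfloor1/b\rfloor$. With probability $Lb(1-b)^{L-1}\to1/e$, exactly one letter of $S_1^L$ lies in $\{k,k+1\}$. Replacing it by the other element of this set keeps the type and multiplies the probability of the word by at least $\eta$. By (\ref{eq:loss}), $\limsup_LD_L\ge e^{-1}\log(1+\eta)>0$.
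\end{pf}

\subsection{A Lower Bound for Every Marginal of Infinite Support}
Rapid decay of $\bp$ restores $\bE^*=\bE$ for i.i.d.\ processes. For Markov processes no rate of decay is enough, because the bound $D_L\le\Psi_\bp(L)$ of Lemma \ref{lem:counts} can be attained up to an absolute constant at infinitely many lengths. Note that $\psi(Lp_k)\sim\log L$ whenever $p_k>0$. So, if $\bp$ has infinite support, then
\begin{equation}
\Psi_\bp(L)/\log L\to\infty.
\label{eq:superlog}
\end{equation}

\begin{Thm}\label{thm:loss}
Let $\bp$ have finite entropy and infinite support. There is an irreducible aperiodic Markov process with marginal $\bp$ such that
\[
\limsup_{L\to\infty}\frac{D_L}{\Psi_\bp(L)}\ge\frac1e.
\]
\end{Thm}
\begin{pf}
After an increasing relabeling of the support, we may assume that $p_k>0$ for all $k$. Put $n_0=L_0=1$. Given $n_{i-1}$ and $L_{i-1}$, use (\ref{eq:superlog}) to choose $L_i>\max\{L_{i-1},2^{i+1}/p_1\}$ satisfying the first inequality below. Then choose $n_i>n_{i-1}$ satisfying the second:
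\begin{equation}
\sum_{k\le n_{i-1}}\psi(L_ip_k)\le\frac{\Psi_\bp(L_i)}{i},\qquad
\sum_{k>n_i}\psi(L_ip_k)\le\frac{\Psi_\bp(L_i)}{i}.
\label{eq:blocks}
\end{equation}
Put $B_i=\{n_{i-1}+1,\dots,n_i\}$ and $\epsilon_i=1/(p_1L_i)$, so that $\sum_i\epsilon_i\le1/2$. For a vector $x=(x_k)_{k\in B_i}$ of non-negative integers, let $W(x)$ be the non-decreasing word with $x_k$ copies of $k$. Its length is $|x|=\sum_kx_k$.

An {\it excursion} is the following random word. With probability $\epsilon_i$ it is $1\,W(X)$, where the $X_k$, $k\in B_i$, are independent and geometric on $\{0,1,\dots\}$ with means $L_ip_k$. With the remaining probability $1-\sum_i\epsilon_i$ it is the single letter $1$. Concatenate independent excursions. The sets $B_i$ are disjoint and geometric variables are memoryless, so the result is a Markov chain. It is irreducible and aperiodic. For every $k$, an excursion contains $p_k/p_1$ copies of $k$ on average. Hence its mean length is $1/p_1$, and the chain is positive recurrent with stationary distribution $\bp$. Let $\bS$ be the stationary version. From now on $L=L_i$ and $B=B_i$, the vector $X$ is the one attached to $B_i$, and $o(1)$ refers to $i\to\infty$.

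Consider the words $s=u\,1\,W(x)\,1\,v$ of length $L$, where $x\ne0$ and the possibly empty words $u,v$ contain no letter of $B$. Distinct triples $(u,x,v)$ give distinct words, and
\[
p(s)=\frac{p(u1)}{p_1}\cdot\frac{\Pr\{X=x\}}{L}\cdot\frac{p(1v)}{p_1}.
\]
Since $B$ is an interval and $W(x)$ is non-decreasing, $\phi(s)$ depends only on $u$, $v$ and $|x|$. Therefore
\[
\log\frac{p(\phi(s))}{p(s)}\ge\ell(x):=\log\frac{\Pr\{|X|=|x|\}}{\Pr\{X=x\}}\ge0.
\]
Let $\alpha_a$ be the conditional probability that the $a$ letters before an occurrence of $1$ avoid $B$. Let $\beta_b$ be the same for the $b$ letters after it. We keep only the above words in (\ref{eq:loss}). As $\ell(0)=0$, this gives
\begin{equation}
D_L\ge\sum_x\Pr\{X=x\}\,\ell(x)\cdot\frac1L\sum_{\substack{a,b\ge0\\a+b=L-2-|x|}}\alpha_a\beta_b.
\label{eq:DL}
\end{equation}

We claim that $\alpha_a$ and $\beta_a$ are at least $e^{-a/L}-o(1)$, uniformly in $0\le a\le L$. Extend $\bS$ to a two-sided stationary chain. Given an occurrence of $1$, the excursions on either side of it are i.i.d., and their law does not depend on $i$. Fix $\eta>0$ and put $m=\lceil p_1a+\eta L\rceil$. Then $m\ge\eta L$ and $a/m\le1/(p_1+\eta)<1/p_1$. By the law of large numbers, $m$ excursions have total length greater than $a$ with probability $1-o(1)$, uniformly in $a$. They all avoid $B$ with probability at least
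\[
(1-\epsilon_i)^m=e^{-a/L-\eta/p_1}+o(1).
\]
Since $\eta$ is arbitrary, the claim follows.

So $\alpha_a\beta_b\ge e^{-1}-o(1)$ in (\ref{eq:DL}). The inner sum there has $\max\{L-1-|x|,0\}$ terms, whence
\begin{equation}
D_L\ge\bigl(e^{-1}-o(1)\bigr)\,\Ex\Bigl[\ell(X)\Bigl(1-\frac{|X|+1}{L}\Bigr)\Bigr].
\label{eq:DL2}
\end{equation}
We have $\Ex\ell(X)=H(X)-H(|X|)$, which lies between $H(X)-\psi(L)$ and $H(X)$. Put $\lambda_k=Lp_k$. Then
\[
\ell(x)\le-\log\Pr\{X=x\}=\sum_{k\in B}\bigl(\log(1+\lambda_k)+x_k\log(1+1/\lambda_k)\bigr).
\]
The $X_k$ are independent with variances $\lambda_k(1+\lambda_k)$, and $\lambda_k\le\Ex|X|=L\bp(B)$. Hence
\begin{align*}
\Ex\bigl[|X|\,\ell(X)\bigr]&\le L\bp(B)H(X)+\sum_{k\in B}(1+\lambda_k)\lambda_k\log(1+1/\lambda_k)\\
&\le\bigl(2L\bp(B)+1\bigr)H(X).
\end{align*}
The expectation in (\ref{eq:DL2}) is therefore at least $(1-2\bp(B)-2/L)H(X)-\psi(L)$. Here $\bp(B)\to0$. By (\ref{eq:blocks}), $H(X)=\sum_{k\in B}\psi(Lp_k)\ge(1-2/i)\Psi_\bp(L)$. By (\ref{eq:superlog}), $\psi(L)=o(\Psi_\bp(L))$. We conclude that $D_{L_i}\ge(e^{-1}-o(1))\Psi_\bp(L_i)$.
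\end{pf}

We do not know whether $1/e$ is the best constant in Theorem \ref{thm:loss}. Its value does not matter for the final statement.

\begin{Cor}\label{cor:finite}
Let $H(\bp)<\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] $\bp$ has finite support.
\item[(b)] $\bE^*(\bS)=\bE(\bS)$ for every ergodic Markov process with marginal $\bp$.
\item[(c)] $D_L=O(\log L)$ for every ergodic Markov process with marginal $\bp$.
\end{itemize}
\end{Cor}
\begin{pf}
(a)$\Rightarrow$(b) is Theorem 14 of \cite{HN}. If (b) holds, then $D_L\to0$ by (\ref{eq:EE}), which gives (c). If (a) fails, then by (\ref{eq:superlog}) the process of Theorem \ref{thm:loss} has $\limsup_LD_L/\log L=\infty$, so (c) fails.
\end{pf}

\end{document}
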